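# How Many Times Should You Think Again? The Exact Cost of Measuring Epistemic Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeating a measurement makes it possible to tell the error of a model from the noise in the data. We determine how much $N$ measurements can reveal about the epistemic variance $V$ of a fixed model, assuming neither calibration nor smoothness. At the smallest detectable scale, they are worth exactly one Poisson variable with mean $NV/(\kappa\log N)$. The constant $\kappa$ is an explicit function of the noise covariance. For scalar outputs it is $\sqrt{2/(\pi e)}$ times the aleatoric variance. A simple rule produces this Poisson count: repeat the measurement while the pair covariance of the residuals stays positive, with randomization at the start and near the boundary. No sequential design extracts more. The result covers every bounded noise law in a separable Hilbert space. The rule also gives finite-sample confidence balls around any trained regressor, whose radius exceeds its true error by $O(\sqrt{\log N/N})$.

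## 1 Introduction

The squared error of a prediction has an aleatoric part, due to noise, and an epistemic part, due to the model. An experimenter deciding whether to improve a model needs to know the second part. With one output per input and no assumptions, it is not identifiable. Bengs et al. (2023) prove a related obstruction for training losses.

Johnson et al. (2024), for classification, and Foglia et al. (2025), for regression, avoid this difficulty by collecting two independent outputs at each input. If a model is calibrated on such pairs, the covariance of its two answers equals its epistemic variance. This leaves two questions. What can be guaranteed when the model is not calibrated? And since the method relies on additional measurements, how many are needed, and where should they be taken?

Pairs turn out to be an expensive design. Ruling out an epistemic variance $v$ can take order $v^{-2}$ pairs, whereas the optimal design needs order $v^{-1}\log(1/v)$ measurements. Our contributions are the following.

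- We give a stopping rule that turns the unobserved squared error at an input into an observed binary alarm. Its guarantee holds for every model and every input, including inputs outside the training distribution (Theorem 2.1).
- We deduce honest confidence balls that adapt to the actual error of any learner, down to radius $\sqrt{\log N/N}$ (Theorem 2.3).
- We prove that the number of alarms is asymptotically as informative as the entire output of any other design (Theorem 2.4). This is the main result. It gives exact constants for testing and estimation at once.

## 2 Methodology

Most inputs of a good model need little attention. A small error at many inputs, however, can only be found by many repetitions, and a large error at few inputs only by visiting many inputs. An efficient design must cover all the intermediate cases together.

### 2.1 Formalization

Let $P$ be the law of $(X,Y)$ on a product of standard Borel spaces. A *measurement* at $x$ is a fresh independent draw from $p(\cdot\mid x)$. A fixed model defines a known residual $r=r(x,Y)$ in a separable Hilbert space. We assume throughout that $\|r\|\le1$. Put

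$$
b(x)=\mathbb E[r\mid x],\qquad \Sigma_x=\operatorname{Cov}(r\mid x),\qquad \sigma^2(x)=\operatorname{tr}\Sigma_x .
$$

The *epistemic variance* is

$$
V(P)=\mathbb E\|b(X)\|^2 .
$$

There are three main examples.

- **Regression.** Take $r=Y-\hat\mu(x)$ for bounded, suitably scaled, scalar or vector outputs. Then $V=\mathbb E\|\hat\mu(X)-\mu(X)\|^2$, where $\mu$ is the true conditional mean.
- **Classification.** Take the one-hot label minus the predicted probabilities, divided by $\sqrt2$. Then $2V$ is the excess Brier score.
- **Distributional regression.** Take $r=\mathbf 1\{Y\le\cdot\}-\hat F(\cdot\mid x)$ in $L^2$ of a probability measure on $\mathbb R$. Then $V$ is the excess weighted continuous ranked probability score. Here $Y$ need not be bounded.

A *procedure with budget $N$* makes at most $N$ measurements. It may draw inputs from the law of $X$, repeat old inputs, or choose inputs freely using all past results. Its *transcript* consists of its random seed, inputs, outputs and final decision. We write $C$ for constants that may change from line to line. Proofs are in Appendix A.

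### 2.2 The Stopping Rule

Given residuals $r_1,\dots,r_t$ at one input, their pair covariance is

$$
U_t=\frac1{t(t-1)}\sum_{i\ne j}\langle r_i,r_j\rangle .
$$

It is unbiased for $\|b(x)\|^2$. Let $U_t^{(-i)}$ be the same statistic computed without $r_i$.

**Rule with horizon $K\ge2$.** Take two measurements, and pass round 2 with probability $(U_2)_+$. For $t=3,\dots,K$, if round $t-1$ was passed, take one more measurement and pass round $t$ with probability

$$
\rho_t=\frac{(U_t)_+}{\frac1t\sum_{i=1}^t\big(U_t^{(-i)}\big)_+},\qquad \frac00=0 .
$$

Stop at the first failure. If round $K$ is passed, stop and raise an *alarm*.

Since $U_t$ is the average of the $U_t^{(-i)}$, we have $\rho_t\le1$. The rule always stops when $U_t\le0$. It always passes a round $t\ge3$ in which all the leave-one-out covariances are positive.

**Theorem 2.1.** *For every $P$, every input $x$ and every $2\le t\le K$,*

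$$
\|b(x)\|^2\ \le\ \mathbb P(\text{round }t\text{ is passed}\mid x)=\mathbb E[(U_t)_+\mid x]\ \le\ \|b(x)\|^2+\frac{\sigma^2(x)}t .
$$

*The expected number of measurements is at most $2+K\|b(x)\|^2+\sigma^2(x)\log K$.*

Thus the probability of an alarm is the squared error of the model, to within $1/K$, whatever the noise. Where the model is right, this precision costs only $O(\log K)$ measurements on average.

### 2.3 Epistemic Uncertainty Without Calibration

Theorem 2.1 holds input by input, so it is unaffected by distribution shift.

**Corollary 2.2.** *Apply the rule to inputs and models chosen arbitrarily from the past. Let $b_i$ be the mean residual in run $i$, and $J_m$ the number of alarms in the first $m$ runs. For fixed $\gamma>0$, with probability at least $1-\alpha$,*

$$
\sum_{i=1}^m\|b_i\|^2\le\frac{\gamma J_m+\log(1/\alpha)}{1-e^{-\gamma}}\qquad\text{for all }m .
$$

For inputs drawn from $P$, there is a two-sided guarantee with a fixed budget.

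**Theorem 2.3.** *There is a universal constant $C$ such that, for all $N\ge2$ and $\alpha\in(0,1)$, some procedure with budget $N$ returns $\hat R$ satisfying*

$$
\inf_P\ \mathbb P\left(\big|\hat R-\sqrt{V(P)}\big|\le\Delta\right)\ge1-\alpha,\qquad \Delta=C\sqrt{\frac{\log N\,\log(8/\alpha)}N}.
$$

For example, let $Y\in[0,1]$, and train a $[0,1]$-valued regressor $\hat\mu$ by any method on separate data. With probability at least $1-\alpha$, the $L^2$ ball around $\hat\mu$ of radius $\hat R+\Delta$ contains $\mu$, and its radius is at most $\|\hat\mu-\mu\|_{L^2}+2\Delta$. This holds for every measurable $\mu$, in every input dimension.

### 2.4 The Poisson Limit

For a covariance operator $\Sigma$, let $G\sim\mathcal N(0,\Sigma)$ and define

$$
\kappa(\Sigma)=\mathbb E\big(\|G\|^2-\operatorname{tr}\Sigma\big)_+,\qquad \kappa(P)=\mathbb E\,\kappa(\Sigma_X).
$$

For scalar residuals, $\kappa(P)=\sqrt{2/(\pi e)}\;\mathbb E\sigma^2(X)$.

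To study small errors, fix a reference law $P^\circ$ under which the model is right, that is, $V(P^\circ)=0$. Assume that its input law has no atoms and that $\kappa=\kappa(P^\circ)>0$. The noise is otherwise arbitrary and may depend on the input. All laws in this subsection have the same input law as $P^\circ$. Set

$$
v_N=\frac{\kappa\log N}N .
$$

**Theorem 2.4.**

**(a)** *Apply the rule with $K=\lceil N/\sqrt{\log N}\rceil$ to fresh inputs until $N$ measurements have been used. Let $\hat m$ be the number of completed runs and $J$ the number of alarms. If $\mathrm{TV}(P_N,P^\circ)\to0$ and $V(P_N)/v_N\to h<\infty$, then under $P_N$,*

$$
J\Rightarrow\mathrm{Poisson}(h),\qquad \hat m\,v_N\to1\ \text{ in probability}.
$$

**(b)** *Fix $\eta>0$ and $\bar h>0$. There are priors $\pi_{N,h}$ on $P$, for $0\le h\le\bar h$, under which $\mathrm{TV}(P,P^\circ)=O_{\mathbb P}(1/\log N)$ and $V(P)/v_N\to h$ in probability. The prior $\pi_{N,0}$ is the point mass at $P^\circ$. For every sequence of procedures with budget $N$, the transcript under $\pi_{N,h}$ can be simulated from one $\mathrm{Poisson}((1+\eta)h)$ variable, without knowing $h$, with total variation error tending to zero. All these statements are uniform in $h$.*

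**(c)** *If the inputs and their numbers of repetitions are chosen before any measurement, the law of the transcript under $\pi_{N,h}$ is within $o(1)$ in total variation of its law under $P^\circ$.*

The procedure in (a) knows neither $P^\circ$ nor $\kappa$. Its competitors in (b) may know both. Part (c) shows that a design fixed in advance learns nothing at this scale in the worst case.

**Corollary 2.5.**

**(i)** *Let $\mathcal P_N$ consist of the laws with $\mathrm{TV}(P,P^\circ)\le(\log N)^{-1/2}$ and $V(P)\le\bar hv_N$. Let $\ell(h,a)$ be a bounded loss, Lipschitz in $h$ uniformly in the action $a$. Then*

$$
\lim_{N\to\infty}\ \inf_{\text{budget }N}\ \sup_{P\in\mathcal P_N}\mathbb E\,\ell\big(V(P)/v_N,\hat a\big)
=\inf_{\delta}\ \sup_{0\le h\le\bar h}\ \mathbb E_{J\sim\mathrm{Poisson}(h)}\,\ell(h,\delta(J)),
$$

*where $\delta$ ranges over randomized decision rules.*

**(ii)** *Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test must accept the model with probability at most $\alpha$ whenever $V(P)\ge v$, and with probability at least $1-\beta$ under $P^\circ$. As $v\to0$, the least budget of such a test is*

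$$
(1+o(1))\ \kappa(P^\circ)\ \log\frac{1-\beta}\alpha\cdot\frac{\log(1/v)}v .
$$

## 3 Related Work

### 3.1 Honest Confidence Sets

With one observation per input, honest confidence balls over unrestricted regression functions cannot shrink faster than $N^{-1/4}$, even for known Gaussian noise (Li, 1989). Under smoothness assumptions, adaptation is possible only over a limited range (Cai and Low, 2006; Robins and van der Vaart, 2006). Theorem 2.3 shows that sequential repetition removes this barrier for bounded outputs. It concerns average error, and does not contradict the pointwise obstruction of Low (1997).

### 3.2 Sequential Sampling

Sun et al. (2011) optimize the number of repetitions for estimating the variance of a conditional expectation. Spreading a budget over several depths is a standard device in property testing, attributed to Levin (see Goldreich, 2014). Lee and Valiant (2021) use early stopping to estimate the fraction of positive coins in a population with a known gap, optimally up to constants. Wang et al. (2022) treat means, quantiles and maxima of a population of bandit arms. Here there is no gap, and we identify the limit experiment together with its constant.

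Several ingredients come from earlier work.

- The randomization in our rule is an instance of the envelope method for Bernoulli factories (Nacu and Peres, 2005; Łatuszyński et al., 2011). We choose the envelope $(U_t)_+$ and prove that this choice is optimal.
- The boundary $|S_t|=\sqrt t$, which the rule follows in the scalar case, is a classical critical boundary for random walks (Blackwell and Freedman, 1964).
- The ellipsoidal solution of the heat equation in Lemma A.1 is a time-reversed form of the solutions of Ham (1959).
- Changing the law of one cell at a time, as in Section A.6, is close to the decomposition of Lee and Valiant.

### 3.3 Connection to Johnson et al. (2024) and Foglia et al. (2025)

Suppose a scalar model is calibrated on pairs, and let $[x]$ be the class of inputs with the same prediction as $x$. The model covariance of Foglia et al. then equals $\operatorname{Var}(\mu(X)\mid[x])=\mathbb E[b(X)^2\mid[x]]$, so its average is $V$. Without calibration, $V$ also includes the squared bias within each class, and our results still apply.

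Ahdritz et al. (2024) extend pair calibration to a fixed number of labels per input. Ciosek et al. (2026) give rates for second-order calibration from pairs. In these works the number of repetitions is given, whereas we optimize over all ways of collecting the data.

## 4 Validation

We report no experiments. The following example can be checked by hand.

### 4.1 Binary Residuals

Let $Y\in\{-1,1\}$, let the model predict zero, and let $Y$ be a fair sign under $P^\circ$. Following the rule gives these probabilities.

| Round $t$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Probability of passing | $1/2$ | $1/4$ | $1/8$ | $1/8$ | $3/32$ |

They agree with $\mathbb E(U_t)_+$. As $t$ grows, $t$ times this probability tends to $\sqrt{2/(\pi e)}\approx0.484$.

### 4.2 Comparison with Pairs

Take $v=10^{-4}$. Apply the rule to $30{,}000$ inputs with $K=10^6$, and accept if there is no alarm. By Theorem 2.1, the acceptance probability is below $0.05$ whenever $V\ge v$, and at least $0.97$ under $P^\circ$. The expected cost under $P^\circ$ is below $4.8\times10^5$ measurements.

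Now use pairs at $N/2$ random inputs. Let $b(x)=\pm\sqrt v$, with independent signs on arbitrarily small cells. In the limit, the pairs are independent with law $(1+vy_1y_2)/4$. Each has Kullback–Leibler divergence at most $v^2$ from a fair pair. By Pinsker's inequality, the same error probabilities require $0.92\le\sqrt{Nv^2/4}$, hence $N>3\times10^8$.

## 5 Conclusion

When measurements can be repeated on demand, epistemic variance can be measured without calibration. The optimal method counts the inputs at which the pair covariance stays positive. Near the detection limit, each count costs $\kappa\log(1/V)/V$ measurements to first order, and no design is cheaper.

The results require independent repetitions and bounded residuals. They do not bound the largest error over all inputs. The exact constant is asymptotic, and lower-order terms can matter at practical budgets. Theorems 2.1 and 2.3 hold at every sample size.

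## References

Ahdritz, G., Gollakota, A., Gopalan, P., Peale, C., Wieder, U. (2024). Provable uncertainty decomposition via higher-order calibration. arXiv:2412.18808.

Bengs, V., Hüllermeier, E., Waegeman, W. (2023). On second-order scoring rules for epistemic uncertainty quantification. *ICML*.

Blackwell, D., Freedman, D. (1964). A remark on the coin tossing game. *Ann. Math. Statist.* 35.

Cai, T. T., Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* 34.

Ciosek, K., Rafiee, B., Ghiassian, S., Felicioni, N. (2026). The minimax rate of perturbed second-order calibration. arXiv:2605.07808.

Foglia, E., Bobbia, B., Durasov, N., Bauerheim, M., Fua, P., Moreau, S., Jardin, T. (2025). Do you understand epistemic uncertainty? Think again! arXiv:2503.13317.

Goldreich, O. (2014). On multiple input problems in property testing. *APPROX/RANDOM*.

Ham, F. S. (1959). Shape-preserving solutions of the time-dependent diffusion equation. *Quart. Appl. Math.* 17.

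Johnson, D. D., Tarlow, D., Duvenaud, D., Maddison, C. J. (2024). Experts don't cheat: learning what you don't know by predicting pairs. *ICML*.

Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O., Roberts, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms* 38.

Lee, J. C. H., Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Nacu, Ş., Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.

Robins, J., van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

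Sun, Y., Apley, D. W., Staum, J. (2011). Efficient nested simulation for estimating the variance of a conditional expectation. *Oper. Res.* 59.

Wang, Y., Baharav, T. Z., Han, Y., Jiao, J., Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743.

## Appendix A. Proofs of the Theorems

### A.1 Theorem 2.1 and Corollary 2.2

Fix $x$, and let $\mathcal A_t$ be the event that round $t$ is passed. We claim that for every bounded symmetric function $f$ of $r_1,\dots,r_t$,

$$
\mathbb E[f\mathbf 1_{\mathcal A_t}]=\mathbb E[f\,(U_t)_+].
$$

For $t=2$ this is the definition. For $t>2$, the function $f\rho_t$ is symmetric, and $r_t$ is independent of the earlier rounds. Conditioning on $r_t$ gives

$$
\begin{aligned}
\mathbb E[f\mathbf 1_{\mathcal A_t}]&=\mathbb E[f\rho_t\,(U_{t-1})_+]&&\text{induction}\\
&=\mathbb E\Big[f\rho_t\,\tfrac1t\textstyle\sum_i(U_t^{(-i)})_+\Big]&&\text{exchangeability}\\
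&=\mathbb E[f\,(U_t)_+]&&\text{definition of }\rho_t .
\end{aligned}
$$

Take $f=1$. Let $\bar r$ be the sample mean and $s_t^2=\frac1{t-1}\sum_i\|r_i-\bar r\|^2\le2$. Then

$$
U_t=\|\bar r\|^2-s_t^2/t,\qquad \mathbb E(U_t)_+=\|b(x)\|^2+\mathbb E(U_t)_-,\qquad 0\le(U_t)_-\le s_t^2/t. \tag{1}
$$

The two bounds follow from $\mathbb Es_t^2=\sigma^2(x)$. The expected cost is $2+\sum_{t=2}^{K-1}\mathbb P(\mathcal A_t)$, which gives the last assertion.

For the corollary, run $i$ raises an alarm with conditional probability at least $\|b_i\|^2$. Hence $\exp\big((1-e^{-\gamma})\sum_{i\le m}\|b_i\|^2-\gamma J_m\big)$ is a nonnegative supermartingale starting at 1. By Ville's inequality, it ever reaches $1/\alpha$ with probability at most $\alpha$. ∎

### A.2 Theorem 2.3

Put $l=\log(8/\alpha)$ and $m=\lfloor N/(4(6+\log N))\rfloor$. If $m<2l$, the claim is trivial for large $C$. Otherwise, apply the rule to $m$ fresh inputs in parallel, round by round. Let $K\le m$ be the last round that can be completed within $N/2$ measurements.

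Let $\hat q_t$ be the fraction of inputs passing round $t$, where for the analysis all runs are continued beyond round $K$. By (1), its mean is $q_t=V+n_t$, with $n_t=\mathbb E(U_t)_-$. Spend the remaining budget on $\lfloor N/(2K)\rfloor$ fresh inputs with $K$ measurements each, and let $\hat n$ be their average of $(U_K)_-$. Return

$$
\hat R=\sqrt{(\hat q_K-\hat n)_+}\,.
$$

Set $y=V+l/m$ and $k=1+\lceil1/y\rceil$. Then $k\le m$, $kV\le3$, $kl\le2m$ and $q_k\le2y$. We use four estimates.

1. The cost of one input through round $k$ lies in $[0,k]$ and has mean at most $5+\log N$. Use $e^s\le1+2s$ on $[0,1]$ and Markov's inequality. Except with probability $e^{-l}$, the total cost is at most $2m(5+\log N)+kl\le N/2$. In that case $K\ge k$.

2. By Bernstein's inequality, $|\hat q_k-q_k|\le C\sqrt{yl/m}$, and hence $\hat q_k\le Cy$, except with probability $2e^{-l}$.

3. Given the set of inputs passing round $k$, their lifetimes are i.i.d. An empirical distribution function of $n$ points has uniform error above $s$ with probability at most $2e^{-2ns^2}$ (Massart, 1990). So, except with probability $2e^{-l}$,
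$$
\sup_{t\ge k}|\hat q_t-q_t|\le\sqrt{\hat q_kl/(2m)}+|\hat q_k-q_k|.
$$

4. Since $0\le(U_K)_-\le2/K$, Hoeffding's inequality, conditionally on $K$, gives $|\hat n-n_K|\le C\sqrt{l/(KN)}$ except with probability $2e^{-l}$.

When $K\ge k$ we have $1/K\le y$. Thus, with probability at least $1-\alpha$,

$$
|\hat q_K-\hat n-V|\le C\sqrt{(V+l/m)\,l/m}.
$$

Finally, $|\sqrt{s_+}-\sqrt V|\le\min\{|s-V|/\sqrt V,\sqrt{|s-V|}\}$. Use the first bound if $V\ge l/m$ and the second otherwise. This gives $|\hat R-\sqrt V|\le C\sqrt{l/m}$. ∎

### A.3 Theorem 2.4(a)

We first show that, for a sequence $\varepsilon_t\to0$ independent of $P$,

$$
\big|t\,\mathbb E(U_t)_--\kappa(P)\big|\le\varepsilon_t+2\sqrt{tV(P)}. \tag{2}
$$

At a fixed input, $t(U_t)_-=(s_t^2-\|\sqrt t\,\bar r\|^2)_+$. Replacing $s_t^2$ by $\sigma^2$ changes the expectation by $O(t^{-1/2})$. The function $f(y)=(\sigma^2-\|y\|^2)_+$ is 2-Lipschitz, so centering $\bar r$ changes it by at most $2\sqrt t\|b\|$.

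Approximate $f$ uniformly within $\varepsilon$ by a smooth function of $\|y\|^2$ that vanishes for $\|y\|^2\ge2$. Its third derivative is bounded by $C_\varepsilon$ in every dimension. Replace the centered summands one at a time by Gaussians with the same covariance. By Taylor's formula, the total error is at most $2\varepsilon+C_\varepsilon t^{-1/2}$. Since $\|G\|^2-\sigma^2$ has mean zero, $\mathbb Ef(G)=\kappa(\Sigma_x)$. Averaging over $x$ proves (2).

Next, in any orthonormal basis, $\|G\|^2-\operatorname{tr}\Sigma$ has the law of $\sum_{i,j}\Sigma_{ij}(Z_iZ_j-\delta_{ij})$, with $Z_i$ independent standard Gaussians. This expression is linear in $\Sigma$ and has variance $2\|\Sigma\|_{\rm HS}^2$. Hence

$$
|\kappa(\Sigma)-\kappa(\Sigma')|\le\sqrt2\,\|\Sigma-\Sigma'\|_{\rm HS}. \tag{3}
$$

Residuals are bounded, so $\mathrm{TV}(P_N,P^\circ)\to0$ implies $\kappa(P_N)\to\kappa$.

We have $KV=O(\sqrt{\log N})$. By (1) and (2), the mean cost of a run is

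$$
2+\sum_{t=2}^{K-1}\big(V+\mathbb E(U_t)_-\big)=(\kappa+o(1))\log N .
$$

A run costs at most $K=o(N)$. The cost of $m_\pm=\lfloor(1\pm\varepsilon)/v_N\rfloor$ runs therefore has mean $(1\pm\varepsilon+o(1))N$ and variance $o(N^2)$. So $m_-\le\hat m\le m_+$ with probability tending to one.

The alarm probability lies in $[V,V+1/K]$, and so equals $(h+o(1))v_N$. The numbers of alarms in the first $m_\pm$ runs converge in law to $\mathrm{Poisson}((1\pm\varepsilon)h)$. They enclose $J$ with probability tending to one. Let $\varepsilon\to0$. ∎

### A.4 An Ellipsoidal Potential

The lower bound uses a potential that dominates the evidence for a rare error, but grows on average by at most one unit per measurement. We construct it first in continuous time.

Fix $\lambda_1,\dots,\lambda_d>0$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Put

$$
Q(z)=\sum_i\lambda_iz_i^2,\qquad a_i^2=\frac{\sum_j\lambda_j}{\lambda_i},\qquad T(z)=\sum_i\frac{z_i^2}{a_i^2},\qquad \mathcal E=\{T\le1\}.
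$$

For unit vectors $\omega$, let $g(\omega)=2(\prod_ia_i)\,\varphi(a_1\omega_1,\dots,a_d\omega_d)$. Define

$$
\nu(d\theta)=g(\theta/|\theta|)\,|\theta|^{-d-2}\,d\theta .
$$

In polar coordinates this is $g(\omega)\varrho^{-3}d\varrho\,d\omega$. For $d=1$, $d\omega$ is counting measure on $\{-1,1\}$.

The vector field $(\lambda_iz_i\varphi(z))_i$ has divergence $(\sum_j\lambda_j-Q)\varphi$. Apply the divergence theorem on $\mathcal E$, with the boundary parametrized by $z_i=a_i\omega_i$. This gives $\kappa(\operatorname{diag}\lambda)=\frac12\int Q(\omega)g(\omega)\,d\omega$, and therefore

$$
\int_{\theta_0\le|\theta|\le\theta_1}Q\,d\nu=\kappa(\operatorname{diag}\lambda)\,\log\frac{\theta_1^2}{\theta_0^2}. \tag{4}
$$

**Lemma A.1.** *There is a nonnegative $C^1$ function $D(s,t)=tD_1(s/\sqrt t)$ on $\mathbb R^d\times(0,\infty)$ with the following properties, where $z=s/\sqrt t$.*

1. *$D=0$ for $z\in\mathcal E$.*
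2. *Outside $\mathcal E$, it is smooth up to the boundary, and $(\partial_t+\frac12\Delta_s)D=1$.*
3. *On $\partial\mathcal E$, the exterior limit of $\nabla_s^2D$ is positive semidefinite with trace 2.*
4. *As $|z|\to\infty$, uniformly in the direction,*
$$
D_1(z)\sim I(z):=\int_{|\vartheta|\ge1/|z|}e^{\vartheta\cdot z-|\vartheta|^2/2}\,\nu(d\vartheta).
$$

*Proof.* For $T(z)\ge1$, define $\zeta(z)\ge0$ by $\sum_iz_i^2/(a_i^2+\zeta)=1$. This function is smooth and vanishes on $\partial\mathcal E$. With $H=\sum_iz_i^2/(a_i^2+\zeta)^2$, implicit differentiation gives

$$
\partial_i\zeta=\frac{2z_i}{(a_i^2+\zeta)H},\qquad|\nabla\zeta|^2=\frac4H,\qquad z\cdot\nabla\zeta=\frac2H,\qquad\Delta\zeta=\frac2H\sum_i\frac1{a_i^2+\zeta}.
$$

Set

$$
u(z)=\frac12\int_0^{\zeta(z)}e^{y/2}\prod_i(1+y/a_i^2)^{-1/2}\,dy .
$$

The identities above give $\Delta u=z\cdot\nabla u$. So $\tilde u(s,t)=u(s/\sqrt t)$ satisfies $(\partial_t+\frac12\Delta_s)\tilde u=0$, and it vanishes at $t=T(s)$. Define

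$$
D(s,t)=\int_t^{T(s)}\tilde u(s,y)\,dy\quad\text{if }t<T(s),\qquad D(s,t)=0\quad\text{otherwise}.
$$

This function and its first derivatives vanish at $t=T(s)$. Differentiating under the integral,

$$
(\partial_t+\tfrac12\Delta_s)D=\tfrac12\nabla T(s)\cdot\nabla_s\tilde u(s,T(s))=\frac1H\sum_i\frac{z_i^2}{a_i^4}=1,
$$

where the last sum and $H$ are evaluated at the boundary point $z=s/\sqrt{T(s)}$. At the boundary, the Hessian is $\nabla_s\tilde u\,\nabla T^\top$. Both vectors point along the outward normal, which proves property 3.

For $z=\varrho\omega$ with $\varrho\to\infty$, we have $\zeta=\varrho^2-\sum_ia_i^2\omega_i^2+O(\varrho^{-2})$. Hence $u(\varrho\omega)\sim\frac12(2\pi)^{d/2}g(\omega)e^{\varrho^2/2}\varrho^{-d}$. Extending $u$ by zero on $\mathcal E$,

$$
D_1(\varrho\omega)=2\varrho^2\int_0^\varrho u(y\omega)y^{-3}dy\sim(2\pi)^{d/2}g(\omega)e^{\varrho^2/2}\varrho^{-d-2}.
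$$

In $I(z)$, write the exponent as $\varrho^2/2-|\vartheta-z|^2/2$. The region $|\vartheta-z|\le\sqrt\varrho$ gives the same asymptotic expression. The rest contributes $O(\varrho^2e^{\varrho^2/2-\varrho/2})$, which is negligible. ∎

### A.5 The Potential for Arbitrary Noise

Fix $B$. Call a law on $\mathbb R^d$ *admissible* if it has mean zero, identity covariance, and support in the ball of radius $B$. A *history* of length $t$ consists of admissible laws, with log moment generating functions $\psi_1,\dots,\psi_t$, and observations $\xi_1,\dots,\xi_t$. Put

$$
S=\sum_i\xi_i,\qquad L_\theta=\exp\Big(\theta\cdot S-\sum_i\psi_i(\theta)\Big).
$$

The *drift* of a function of the history is its expected increment when one more observation is drawn. Drift bounds are understood for all histories and all admissible choices of the next law.

Let $\Theta=\{\theta_0\le|\theta|\le\theta_1\}$. The third derivatives of $\psi_i$ are bounded in terms of $B$. So for any $\varepsilon\in(0,1/2]$, taking $\theta_1$ small ensures

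$$
(1-\varepsilon)|\theta|^2/2\le\psi_i(\theta)\le|\theta|^2\qquad(\theta\in\Theta). \tag{5}
$$

For $M\ge e$, let $\Phi(y)=\frac1{2M}\int_{2M}^{4M}(y-x)_+\,dx$. Split $\int_\Theta(L_\theta-1)\,d\nu$, which has drift zero, into

$$
\Gamma=\int_\Theta\Phi(L_\theta)\,d\nu\ge0,\qquad w=\int_\Theta\big(L_\theta-1-\Phi(L_\theta)\big)\,d\nu .
$$

We have $\Phi(y)\le y\mathbf 1\{y\ge2M\}$ and $|y-1-\Phi(y)|\le C_M\min(1,|\log y|)$. Also, $\min(1,|\log L_\theta|)\le|\theta|(|S|+\sqrt t)$. Integrating,

$$
|w|\le C_M\theta_0^{-2},\qquad w^2\le C_M\theta_0^{-2}(|S|^2+t). \tag{6}
$$

**Lemma A.2.** *For every $\eta\in(0,1)$ there is $M$ with the following property. For all sufficiently small $\theta_1$ and all $\theta_0\in(0,\theta_1)$, there is a function $F\ge\Gamma$ of the history that vanishes on the empty history and has drift at most $1+\eta$.*

*Proof.* It suffices to obtain drift $1+7\eta$. Choose $z_0$ such that $I\le(1+\eta)D_1$ for $|z|\ge z_0$, and set $M=e^{z_0^2+1}$.

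*Step 1: $\Gamma$ has bounded drift.* For small $\theta_1$, one observation multiplies $L_\theta$ by a factor in $[1/2,2]$, with mean 1 and variance at most $2|\theta|^2$. The function $\Phi$ is affine on each side of $[2M,4M]$, and $\Phi''\le1/(2M)$. So the drift of $\Phi(L_\theta)$ is at most $32M|\theta|^2\mathbf 1\{M\le L_\theta\le8M\}$.

This is zero if $t=0$. Otherwise, write $\theta=\varrho\omega$ and $y=\omega\cdot S$, and suppose $M\le L_\theta\le8M$. By (5), $y>0$ and $1/y\le\varrho\le4y/t$. If also $\varrho\le y/(2t)$, then $\log L_\theta\ge\varrho y/2$. Therefore

$$
\varrho\in\Big[\frac1y,\frac{2\log(8M)}y\Big]\cup\Big[\frac y{2t},\frac{4y}t\Big].
$$

The measure of this set under $d\varrho/\varrho$ is bounded in terms of $M$. Thus $\Gamma$ has drift at most a constant $C_0$ that does not depend on $\theta_0$ or $\theta_1$.

*Step 2: two candidates.* Put $z_1=\sqrt{2d}+2$. Choose $C_1\ge C_0$ with $C_1\ge4\max_{|z|\le z_1+1}D_1$. Then choose $z_2\ge\max(z_0,z_1+2)$ such that $\eta D_1(z)\ge C_1|z|^2$ for $|z|\ge z_2-1$. For a large constant $t_0$, write $t'=t+t_0$ and $z=S/\sqrt{t'}$. Define

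$$
F_1=(1+3\eta)D(S,t'),\qquad F_2=\Gamma+C_1(|S|^2-2dt').
$$

The drift of $F_2$ is at most $C_0-C_1d\le0$.

To bound the drift of $F_1$, note that $\partial_tD$ and $\nabla_s^2D$ depend only on $z$. By properties 1–3 of Lemma A.1, every point has a neighborhood on which, off $\partial\mathcal E$,

$$
\partial_tD\le q,\qquad\nabla_s^2D\preceq A,\qquad q+\tfrac12\operatorname{tr}A\le1+\eta,
$$

for a fixed number $q$ and a fixed matrix $A$. At a boundary point, take $q=0$ and let $A$ be the exterior Hessian plus $2\eta/d$ times the identity.

For $|z|\le z_2$, a step moves $z$ by $O(t_0^{-1/2})$. By compactness, it stays within one such neighborhood when $t_0$ is large. Taylor's formula applies, since $D$ is $C^1$ and a segment meets the ellipsoid's boundary at most twice. It bounds the increment of $D$ by $q+\nabla_sD\cdot\xi+\frac12\xi^\top A\xi$. So $F_1$ has drift at most $(1+3\eta)(1+\eta)\le1+7\eta$ when $|z|\le z_2$.

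Enlarge $t_0$ so that a step from $|z|\le z_2$ ends in $|z|\le z_2+1$, and a step from $|z|\ge z_1$ ends in $|z|\ge z_1-1$.

*Step 3: comparison with $\Gamma$.* We show that, for small $\theta_1$,

$$
\Gamma\le(1+2\eta)D(S,t')\qquad\text{when }|z|\le z_2+1. \tag{7}
$$

Assume (5) and $t_0\theta_1^2\le2\varepsilon$. With $\vartheta=\theta\sqrt{t'}$,

$$
\log L_\theta\le\vartheta\cdot z-(1-\varepsilon)|\vartheta|^2/2+\varepsilon\le|z|^2+\tfrac12 .
$$

Hence $\Gamma=0$ for $|z|\le z_0$. Moreover, $L_\theta\ge2M$ implies $\vartheta\cdot z\ge1$. By the scaling of $\nu$,

$$
\Gamma\le t'\int_{|\vartheta|\ge1/|z|}e^{\vartheta\cdot z-(1-\varepsilon)|\vartheta|^2/2+\varepsilon}\,\nu(d\vartheta).
$$

As $\varepsilon\to0$, the integral tends to $I(z)$ uniformly on $z_0\le|z|\le z_2+1$. On this set $D_1$ is bounded away from zero, so (7) follows.

*Step 4: gluing.* Let

$$
F=\begin{cases}F_1,&|z|<z_1,\\ \min(F_1,F_2),&z_1\le|z|\le z_2,\\ F_2,&|z|>z_2.\end{cases}
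$$

The choice of $C_1$ gives $F_1\le F_2$ when $||z|-z_1|\le1$. The choice of $z_2$ and (7) give $F_2\le F_1$ when $||z|-z_2|\le1$. Thus $F\le F_1$ on $|z|\le z_2+1$, and $F\le F_2$ on $|z|\ge z_1-1$.

At every history, either $|z|\le z_2$ and $F=F_1$, or $|z|\ge z_1$ and $F=F_2$. In each case the same candidate bounds $F$ after the next step. So $F$ has drift at most $1+7\eta$. Finally, $F\ge\Gamma$ by (7) and $z_1^2>2d$, and initially $F=(1+3\eta)D(0,t_0)=0$. ∎

### A.6 Theorem 2.4(b) and (c)

Fix a small $\eta$. It suffices to prove (b) with Poisson mean $\chi h$, where $\chi=(1+2\eta)/(1-\eta)$. All estimates below are uniform over procedures and over the larger range $0\le h\le2\bar h$.

*Step 1: the priors.* Fix $\delta>0$. At each input, keep the eigenvalues $\lambda_i(x)\ge\delta$ of $\Sigma_x$ under $P^\circ$, with measurably chosen orthonormal eigenvectors $f_i(x)$. The vector

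$$
\xi=\big(\langle r,f_i(x)\rangle/\sqrt{\lambda_i(x)}\big)_i
$$

has an admissible conditional law with $B=\delta^{-1/2}$. Let $\psi_x$ be its log moment generating function.

Round the retained eigenvalues down to integer powers of $1+\delta$, and call the resulting list the *type* of $x$. There are finitely many types. Each nonempty type has its own $Q$, $\nu$ and $M$. Take $\theta_1$ small enough for Lemma A.2 to hold for all of them, and set $\theta_0=\sqrt{\log N/N}$. Then $\nu(\Theta)=O(N/\log N)$.

Divide the inputs of each nonempty type into finitely many cells of mass at most $N^{-2}$. Independently for each cell, draw $\theta$ from

$$
c\,\nu|_\Theta+(1-c\nu(\Theta))\,\delta_0,
$$

where $\delta_0$ is the point mass at zero. On that cell, replace $p^\circ(dy\mid x)$ by $e^{\theta\cdot\xi-\psi_x(\theta)}p^\circ(dy\mid x)$. Inputs of empty type are left unchanged.

The new mean residual is $\sum_i\theta_i\sqrt{\lambda_i(x)}f_i(x)+O_\delta(|\theta|^2)$. For small $\theta_1$, its squared norm is at least $(1-\delta)Q(\theta)$. By (4), the prior mean of $V$ is $c\mathcal V_N$, where $\mathcal V_N$ does not depend on $c$ and

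$$
\mathcal V_N\ge(1-\delta)\kappa_\delta\log(\theta_1^2/\theta_0^2).
$$

Here $\kappa_\delta$ is the average of $\kappa$ over the types. By (3) and dominated convergence, $\kappa_\delta\to\kappa$ as $\delta\to0$. Choose $\delta$, and then $\theta_1$, so that $\mathcal V_N\ge(1-\eta)\kappa\log N$ for large $N$. Define $\pi_{N,h}$ by taking

$$
c=\frac{hv_N}{\mathcal V_N}=\frac{h\,c_N}N,\qquad\text{where }c_N=\frac{\kappa\log N}{\mathcal V_N}\le\frac1{1-\eta}.
$$

Now $V$ has prior mean $hv_N$. It is a sum of independent terms in $[0,N^{-2}]$, so its variance is at most $N^{-2}hv_N=o(v_N^2)$. The modified cells have expected mass $O(1/\log N)$. This proves the stated properties of the priors.

*Step 2: the likelihood.* Fix a procedure. Let $N_j$ be its number of measurements in cell $j$, and compute $\Gamma_j$ and $w_j$ from the history of that cell. However the inputs are chosen, the law $\mathbb P_h$ of the transcript has density

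$$
\frac{d\mathbb P_h}{d\mathbb P_0}=\prod_j\Lambda_j,\qquad\Lambda_j=1+c(\Gamma_j+w_j).
$$

By (6), $|w_j|\le CN/\log N$. So $\frac12\le\Lambda_j\le2+c\Gamma_j$ for large $N$.

Let $\mathbb E^{(j)}$ denote expectation when cell $j$ is unmodified and all other cells follow the prior. Thus $\mathbb E^{(j)}f=\mathbb E_h[f/\Lambda_j]$, and $\sum_j\mathbb E^{(j)}N_j\le2N$. Under this law, the observations in cell $j$ have admissible conditional laws. Lemma A.2, inequality (6), and the fact that $|S|^2$ has drift $d$ give

$$
\sum_j\mathbb E^{(j)}\Gamma_j\le CN,\qquad\sum_j\mathbb E^{(j)}w_j^2\le\frac{CN^2}{\log N}. \tag{8}
$$

*Step 3: the budget bounds the Poisson intensity.* Put $\mathcal T=-N^{-1}\sum_jw_j$. We prove that

$$
\mathbb P_h(\mathcal T\le1+2\eta)\to1. \tag{9}
$$

Let $K=\lceil N/\sqrt{\log N}\rceil$. Using only the first $t=\min(N_j,K)$ observations in cell $j$, define

$$
W_j=-w-(1+\eta)t,\qquad W_j^*=F-(\Gamma+w)-(1+\eta)t\ \ge\ W_j .
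$$

Then $|W_j|\le3K$ for large $N$. As in (8), $\sum_j\mathbb E^{(j)}W_j^2\le CNK$.

Set $\gamma=(NK)^{-1/2}$, so that $\gamma K\to0$. As the procedure runs under $\mathbb P_0$, each $\Lambda_j+\gamma W_j^*$ is a positive supermartingale starting at 1. At most one of these processes changes at each measurement, so their product is also a supermartingale. Changing measure gives

$$
\mathbb E_h\prod_j\big(1+\gamma W_j/\Lambda_j\big)\le1 .
$$

Also $\gamma^2\,\mathbb E_h\sum_jW_j^2/\Lambda_j^2\le2\gamma^2\sum_j\mathbb E^{(j)}W_j^2\le C$. Markov's inequality and $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, now yield

$$
\sum_jW_j/\Lambda_j\le O_{\mathbb P}(1/\gamma)=o_{\mathbb P}(N).
$$

The denominators can be removed. Indeed, by (8) and Cauchy–Schwarz,

$$
\mathbb E_h\sum_j\big|W_j-W_j/\Lambda_j\big|\le c\sum_j\mathbb E^{(j)}\big[|W_j|(|w_j|+\Gamma_j)\big]\le CK=o(N).
$$

At most $N/K$ cells have $N_j>K$. Truncating their histories changes $\sum_jw_j$ by at most $(N/K)\cdot CN/\log N=o(N)$. Since $\sum_jN_j\le N$, we obtain $\mathcal T\le1+\eta+o_{\mathbb P}(1)$, which proves (9).

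*Step 4: factorization.* Since $\Lambda_j=(1+c\Gamma_j)\big(1+cw_j/(1+c\Gamma_j)\big)$,

$$
\left|\log\frac{\Lambda_j}{(1+c\Gamma_j)e^{cw_j}}\right|\le Ce_j,\qquad e_j=\frac{w_j^2}{N^2}+\frac{|w_j|}N\min\Big(1,\frac{\Gamma_j}N\Big).
$$

We have $e_j\le C/\log N$ and $\mathbb E_he_j\le\mathbb E^{(j)}[(2+c\Gamma_j)e_j]$. So (8) gives $\mathbb E_h\sum_je_j\le C/\log N$. The event

$$
\mathcal G=\Big\{\mathcal T\le1+2\eta,\ \sum_je_j\le(\log N)^{-1/2}\Big\}
$$

does not depend on $h$, and its $\mathbb P_h$-probability tends to one. Therefore $\mathbb P_h$ is within $o(1)$, in variation norm, of the measure $\mathbb Q_h$ given by

$$
\frac{d\mathbb Q_h}{d\mathbb P_0}=e^{-\chi h}\cdot\mathbf 1_{\mathcal G}\,e^{h(\chi-c_N\mathcal T)}\prod_j\Big(1+h\,\frac{c_N\Gamma_j}N\Big).
$$

*Step 5: simulation.* On $\mathcal G$ we have $\chi-c_N\mathcal T\ge0$. The expression after $e^{-\chi h}$ is therefore a power series in $h$ with nonnegative coefficients. Hence

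$$
\mathbb Q_h=e^{-\chi h}\sum_{k\ge0}h^k\mu_k
$$

for finite nonnegative measures $\mu_k$ that do not depend on $h$. Their masses satisfy $\sum_kh^k|\mu_k|\to e^{\chi h}$ on $[0,2\bar h]$. In particular, $|\mu_k|\le C(2\bar h)^{-k}$.

Along any subsequence on which all the masses converge, the limiting power series equals $e^{\chi h}$ on $[0,2\bar h)$. So $|\mu_k|\to\chi^k/k!$ for every $k$. By dominated convergence,

$$
\sum_k\bar h^k\,\big||\mu_k|-\chi^k/k!\big|\to0 .
$$

Given $k\sim\mathrm{Poisson}(\chi h)$, draw a transcript from $\mu_k/|\mu_k|$, or arbitrarily if $\mu_k=0$. For $h\le\bar h$, the last display bounds the distance of its law from $\mathbb Q_h$. This proves (b).

*Step 6: designs fixed in advance.* Condition on the design. Under $\mathbb P_0$, the $\Lambda_j$ are then independent with mean 1. The decomposition of $\Lambda_j$ and inequality (6) are valid for every $M$, which we now choose afresh.

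Consider a cell with $t\ge1$ measurements, and fix $A>0$. If $t|\theta|^2\le A$, then Hoeffding's lemma and $|L-1|\le|\log L|(1+L)$ give $\mathbb E_0(L_\theta-1)^4\le C_At^2|\theta|^4$. Also $\Phi(L)\le2(L-1)^4/M^3$. For all other $\theta$, use $\mathbb E_0\Phi(L_\theta)\le1$. Integrating against $\nu$,

$$
\mathbb E_0\Gamma\le t\,\big(C_A/M^3+C/A\big).
$$

This is at most $\varepsilon t$ if $A$, and then $M$, is large. Since $(\sqrt{\Lambda_j}-1)^2\le2c^2w_j^2+2c\Gamma_j$,

$$
\sum_j\mathbb E_0\big(\sqrt{\Lambda_j}-1\big)^2\le o(1)+C\varepsilon,
$$

with $C$ independent of $M$. By independence, this bounds the squared Hellinger distance between $\mathbb P_h$ and $\mathbb P_0$. Letting $\varepsilon\to0$ proves (c). ∎

### A.7 Corollary 2.5

**(i)** By passing to subsequences in part (a), the total variation distance between $J$ and $\mathrm{Poisson}(V(P)/v_N)$ tends to zero uniformly on $\mathcal P_N$. Applying a Poisson decision rule to $J$ gives the upper bound.

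For the lower bound, take $h\le\bar h/(1+\eta)$ in part (b). The priors give $\mathcal P_N$ probability tending to one, and the Poisson means $(1+\eta)h$ cover $[0,\bar h]$. Simulating any procedure therefore gives a Poisson rule whose maximal risk exceeds that of the procedure by at most $O(\eta)+o(1)$. Let $\eta\to0$.

**(ii)** Put $h_0=\log((1-\beta)/\alpha)$. For $h>0$, let $N=\lfloor h\kappa\log(1/v)/v\rfloor$, so that $v/v_N\to h$.

If $h<h_0$, choose $h'>h$ and $\eta$ with $(1+\eta)h'<h_0$. Under $\pi_{N,h'}$, we have $V\ge v$ with probability tending to one. The simulator of a valid test accepts with probability at least $1-\beta-o(1)$ when the count is zero. So under $\pi_{N,h'}$ the test accepts with probability at least $(1-\beta)e^{-(1+\eta)h'}-o(1)$. This limit exceeds $\alpha$, a contradiction.

If $h>h_0$, choose $\beta'\in(0,\beta)$ with $h_1=\log((1-\beta')/\alpha)<h$, and put $m=\lceil h_1/v\rceil$. Run the procedure of part (a). If the first $m$ runs finish without an alarm, accept with probability $1-\beta'$. Otherwise reject. Whenever $V\ge v$, Theorem 2.1 bounds the acceptance probability by $(1-\beta')(1-v)^m\le\alpha$. Under $P^\circ$, part (a) shows that it tends to $1-\beta'>1-\beta$. ∎
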